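# On the Proportionality of Consistent Denoisers: Gaussian Rigidity, Critical Gains, and Exact One-Step Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data distribution determines two consistent denoisers: the posterior mean $h$, which is consistent along the reverse SDE, and the consistency function $f$, which is consistent along the probability flow ODE. For isotropic Gaussian data they are proportional, $h=cf$, so one rescaled denoising step is an exact sampler. We ask whether this can happen for any other data. It cannot when the gain $c$ is small, but it can for every gain close to $1$. We also determine, in every dimension, all gains below $1$ at which non-Gaussian examples branch off the Gaussian. They are the roots of $nc^{n-2}-(n-1)c^n=1$ for $n=4,6,8,\dots$, the first being $1/\sqrt3$.

## 1. Introduction

Diffusion models (Song et al., 2021) can be trained to be consistent along a stochastic trajectory (Daras et al., 2023) or along a deterministic one (Song et al., 2023). Lai et al. (2023) showed that the first definition turns into the second when the noise in the trajectory is switched off. Their theorem compares the two *definitions*. For fixed data, however, the two *functions* differ: one returns an average and the other returns a sample. The average has smaller variance, so the most one can hope for is that the functions agree after rescaling. We study when they do.

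The posterior mean is linear only for Gaussian data; see Akyol et al. (2012), and Barnes et al. (2023) for several proofs and for other losses. Proportionality is a weaker requirement, since both denoisers may be nonlinear. Closest to our question, Beyler & Bach (2025) bound the distributional error of one denoising step and note that a tuned step is exact for a one-dimensional Gaussian. We are not aware of an earlier non-Gaussian example of proportionality, or of a uniqueness theorem for it.

The answer resembles the branching of non-Gaussian fixed points in hierarchical renormalization (Bleher & Sinai, 1975; Felder, 1987), although the equation is different. From that field we borrow the idea of treating small values by complex analysis and large values by inequalities (Gawędzki & Kupiainen, 1983).

## 2. Background

Let $x(0)\sim q_0$ be a centered, nonconstant random vector in $\mathbb R^D$ with finite second moment. Let $Z\sim\gamma:=\mathcal N(0,I)$ be independent of it. We index the variance exploding process by its noise level, so $q_\sigma$ is the law of $x(\sigma)=x(0)+\sigma Z$. The probability flow (PF) ODE
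$$\frac{dx}{d\sigma}=-\sigma\nabla\log q_\sigma(x)$$
has the same marginals. Its velocity is $\mathbb E[Z\mid x(\sigma)=x]$, whose mean norm is at most $\sqrt D$. Hence almost every trajectory has an endpoint at $\sigma=0$, and this endpoint has law $q_0$.

**Table 1.** Data with proportional denoisers. The numbers $c_n$ are defined in Sec. 4.2.

| Gain $c$ | Non-Gaussian examples | Result |
|---|---|---|
| Near $0$ | None | Theorem 4.1 |
| At most $1/\sqrt3$ | None near the Gaussian | Theorem 4.2(i) |
| Slightly above $c_4,c_6,c_8,\dots$ | Exist, near the Gaussian | Theorem 4.2(ii) |
| Near $1$ | Exist, nearly binary | Theorem 4.3 |

## 3. Consistent denoisers

### 3.1. SDE-denoiser (Daras et al., 2023) and ODE-denoiser (Song et al., 2023)

The consistent SDE-denoiser of $q_0$ is the mean endpoint of the exact reverse SDE,
$$h(x,\sigma)=\mathbb E[x(0)\mid x(\sigma)=x].$$
The consistent ODE-denoiser $f(x,\sigma)$ is the endpoint of the PF ODE trajectory through $(x,\sigma)$.

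**Definition 3.1.** Fix $\sigma>0$ and $c>0$. The denoisers are *proportional with gain $c$* if $h(\cdot,\sigma)=cf(\cdot,\sigma)$ almost everywhere. The data are *self-similar with gain $c$* if $h(x(\sigma),\sigma)$ has the law of $c\,x(0)$.

Proportionality implies self-similarity, and comparing variances gives $c<1$. For $D=1$ the two properties are equivalent, because $h/c$ and $f$ are then nondecreasing maps from $q_\sigma$ to $q_0$. Independent copies of a one-dimensional example give an example in every dimension, since both denoisers act coordinatewise.

Our uniqueness results assume only self-similarity. Our examples have proportional denoisers.

### 3.2. The normalized equation

Put $\tau=1-c^2$, $\kappa=\tau/c^2$ and $X=\sqrt\kappa\,x(0)/\sigma$. Self-similarity becomes
$$F(Y)\overset{d}{=}X,\qquad\text{where}\quad Y=cX+\sqrt\tau Z,\quad F(y)=c^{-1}\mathbb E[X\mid Y=y].\tag{1}$$
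We call the law of such an $X$ a *solution with gain $c$*. The Gaussian solutions are the laws $\mathcal N(0,\Pi)$ with $\Pi\neq0$ an orthogonal projection.

The density of $Y$ with respect to $\gamma$ is $r(y)=\mathbb E M(X,y)$, where
$$M(x,y)=\tau^{-D/2}\exp\frac{2c\,x\cdot y-c^2|x|^2-c^2|y|^2}{2\tau}.$$
Tweedie's formula reads
$$F(y)=y+\kappa\nabla\log r(y).\tag{2}$$

## 4. Relation of the two denoisers

### 4.1. Small gains

**Theorem 4.1 (Gaussian rigidity).** For each $D$ there is $c_-(D)>0$ such that every solution with gain at most $c_-(D)$ is Gaussian. In particular, data that are self-similar at an unbounded set of noise levels are isotropic Gaussian on a subspace.

*Proof.* Suppose there are non-Gaussian solutions with $c\to0$. A solution supported in a subspace is a solution within that subspace. After passing to a subsequence and reducing $D$, we may therefore assume that the covariances are nonsingular.

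Let $\omega$ be a unit eigenvector of the covariance with eigenvalue $s^2$, and put $\xi=\omega\cdot X/s$. By Eq. (1),
$$c^2=\mathbb E\big[\mathbb E[\xi\mid Y]^2\big]=\int\frac{(\mathbb E[\xi M(X,y)])^2}{r(y)}\,d\gamma(y).$$
For small $c$, Taylor's formula gives $|M-1-c\,x\cdot y|\le Cc^2e^{(|x|^2+|y|^2)/8}$. By Lemma A.1 and Cauchy–Schwarz,
$$\mathbb E[\xi M(X,y)]=cs\,\omega\cdot y+O(c^2e^{|y|^2/8}).$$
Lemma A.1 also gives $s\le1$ and $\mathbb E|X|^2\le D$, so Jensen's inequality yields $1/r(y)\le e^{c^2(|y|^2+D)/(2\tau)}$. Hence $1\le s(1+o(1))+O(c)$. Thus $\mathbb E|X|^2\to D$, which contradicts Proposition A.2.

For the last assertion, the gain $(\mathbb E|h|^2/\mathbb E|x(0)|^2)^{1/2}$ of fixed data tends to zero as $\sigma\to\infty$. ∎

### 4.2. Critical gains

Define
$$\rho_k(c)=c^k(1+k\kappa)=kc^{k-2}-(k-1)c^k.$$
For $k\ge3$, this function rises from $\rho_k(0)=0$ to a single maximum and then falls to $\rho_k(1)=1$. So $\rho_k=1$ has a unique root $c_k\in(0,1)$. Moreover, $\rho_k'(c_k)>0$, and $\rho_k>1$ exactly on $(c_k,1)$.

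The function $k\mapsto\log\rho_k(c)$ is strictly concave and vanishes at $k=0$. Hence $\rho_j(c_n)>1$ for $0<j<n$ and $\rho_j(c_n)<1$ for $j>n$. The roots therefore increase, and they tend to $1$. For example,
$$c_3=\frac{\sqrt3-1}2,\qquad c_4^2=\frac13,\qquad c_6^2=\frac{1+\sqrt{21}}{10}.$$

**Theorem 4.2 (Branching from the Gaussian).** The following hold in every dimension.

(i) Suppose that non-Gaussian solutions converge weakly to $\gamma$ and their gains converge to a limit in $[0,1)$. Then the limit is $c_n$ for an even $n\ge4$, and the gains are eventually greater than $c_n$.

(ii) For each even $n\ge4$ there is $\beta_n>0$ such that every $c\in(c_n,c_n+\beta_n)$ is the gain of a non-Gaussian solution with proportional denoisers. These solutions can be chosen to converge to $\gamma$ as $c\downarrow c_n$.

*Proof.* By Lemma A.1, weak convergence to $\gamma$ implies $\mathbb E|X|^2\to D$. So (i) follows from Proposition A.2. For (ii), take $D$ independent copies of the solutions in Proposition A.4. ∎

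For the Gaussian, the gain $c_4$ corresponds to a signal-to-noise ratio of $1/2$. The linearized equation also degenerates at $c_3,c_5,\dots$, but the tail bound of Lemma A.1 prevents branching there.

### 4.3. Gains near one

**Theorem 4.3 (Nearly binary examples).** There is $c_+<1$ such that, in every dimension, each $c\in(c_+,1)$ is the gain of non-Gaussian data with proportional denoisers. Scaled to identity covariance, these data can be chosen to converge to the uniform law on $\{-1,1\}^D$ as $c\to1$.

*Proof.* Take independent copies of the laws in Proposition A.5 and apply the equivalence in Sec. 3.1. ∎

## 5. Conclusion

A rescaled posterior mean can be an exact consistency function for non-Gaussian data, and such data first branch off the Gaussian at gain $1/\sqrt3$. We have not classified the solutions far from the Gaussian at intermediate gains. We conjecture that, for $D=1$, a non-Gaussian solution exists if and only if $c>1/\sqrt3$.

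## A. Auxiliary lemmas and propositions

The first two statements restrict the possible solutions.

**Lemma A.1.** Every solution satisfies $\mathbb Ee^{\theta\cdot X}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^D$. Consequently, for $0\le b<1/2$, both $\mathbb Ee^{b|X|^2}$ and $\mathbb Ee^{b|Y|^2}$ are at most $(1-2b)^{-D/2}$.

**Proposition A.2.** Consider a sequence of non-Gaussian solutions in $\mathbb R^D$ with $\mathbb E|X|^2\to D$ and gains $c\to c_\infty\in[0,1)$. Then $c_\infty=c_n$ for an even $n\ge4$, and eventually $c>c_n$.

To prescribe the gain, we use a simple form of the continuation principle of Browder (1960).

**Lemma A.3.** Let $\mathcal K$ be a nonempty closed convex subset of a Banach space. Let $T:[a_0,a_1]\times\mathcal K\to\mathcal K$ be continuous with relatively compact range, and let $c(a,k)$ be a continuous real function. Suppose that $c<c_*$ at all fixed points of $T(a_0,\cdot)$ and $c>c_*$ at all fixed points of $T(a_1,\cdot)$. Then $c=c_*$ at a fixed point of some $T(a,\cdot)$.

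The examples come from the following two constructions in dimension one.

**Proposition A.4.** For each even $n\ge4$ and all sufficiently small $\beta>0$, there is a symmetric non-Gaussian solution with gain $c_n+\beta$. These solutions converge weakly to $\gamma$ as $\beta\downarrow0$.

**Proposition A.5.** For each $c<1$ sufficiently close to $1$, there is a symmetric non-Gaussian self-similar law with gain $c$. Scaled to unit variance, these laws converge to $\frac12(\delta_{-1}+\delta_1)$ as $c\to1$.

## B. Proofs

Notation introduced in a subsection is local to it.

### B.1. Proof of Lemma A.1

The error $N=X-cF(Y)=\sqrt\kappa\,(\mathbb E[Z\mid Y]-Z)$ has Gaussian tails. For $a\in(c,1)$, Eq. (1) gives
$$\mathbb P(|X|>u)\le\mathbb P(|X|>au/c)+\mathbb P(|N|>(1-a)u).$$
Iterating shows that $X$ has Gaussian tails. As $X$ is centered, there is a least $w\in(0,\infty)$ such that $\mathbb Ee^{\theta\cdot X}\le e^{w|\theta|^2/2}$ for all $\theta$.

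Fix a unit vector $\omega$ and put $\ell(u)=\log\mathbb Ee^{u\omega\cdot X}$. Tilt the probability measure by $e^{u\omega\cdot Y/c}$, which leaves the law of $X$ given $Y$ unchanged. The tilted mean of $\omega\cdot F(Y)$ is therefore $\ell'(u)/c$. The relative entropy of the tilt is $u\ell'-\ell+\kappa u^2/2$. Since $F(Y)\overset d=X$, the Donsker–Varadhan inequality gives
$$\frac{\ell'(u)^2}{2wc^2}\le u\ell'(u)-\ell(u)+\frac{\kappa u^2}2.$$

The function $p(u)=2\ell(u)/u^2$ is smooth and bounded on $(0,\infty)$. Call its supremum $w_\omega$. Ekeland's principle in the variable $\log u$ gives a sequence along which $p\to w_\omega$ and $up'\to0$. Along it, $\ell'/u\to w_\omega$, so
$$w_\omega^2/(wc^2)\le w_\omega+\kappa.$$
Letting $w_\omega\to w$ and using $c^{-2}=1+\kappa$ yields $w\le1$.

The same bound follows for $Y$. Integrating it over $\theta\sim\mathcal N(0,2bI)$ proves the last assertion. ∎

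### B.2. Proof of Proposition A.2

All constants are uniform along the sequence. Put $\delta(y)=F(y)-y$ and $J=\mathbb E|\delta(Y)|^2$. We have $J>0$, since otherwise $Y$, and hence $X$, would be Gaussian.

**Step 1: moment equations.** Let $H_\alpha$ be the monic Hermite polynomials and put $m_\alpha=\mathbb EH_\alpha(X)$. Then $\mathbb EH_\alpha(Y)=c^{|\alpha|}m_\alpha$. By Eq. (2) and Gaussian integration by parts,
$$\mathbb E[\delta\cdot\nabla H_\alpha(Y)]=\kappa|\alpha|c^{|\alpha|}m_\alpha.\tag{3}$$
Hence Eq. (1) gives
$$(1-\rho_{|\alpha|}(c))\,m_\alpha=B_\alpha:=\mathbb E\big[H_\alpha(Y+\delta)-H_\alpha(Y)-\delta\cdot\nabla H_\alpha(Y)\big].\tag{4}$$
Summing over $\alpha=2e_i$ shows that $J=\tau(D-\mathbb E|X|^2)\to0$.

**Step 2: two estimates.** Fix $\bar c<s<s'<1$ with all gains at most $\bar c$. Put $b=s'^2/(2+2s'^2)<1/4$. The identity $\partial_iH_\alpha=\alpha_iH_{\alpha-e_i}$ and Mehler's formula give
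$$\sum_\alpha\frac{s^{2|\alpha|}}{\alpha!}|\nabla^2H_\alpha(x)|^2\le C\sum_\alpha\frac{s'^{2|\alpha|}}{\alpha!}H_\alpha(x)^2\le Ce^{2b|x|^2}.$$
Let $R=\max(|Y|,|F(Y)|)$ and choose $p\in(1/2,1-2b)$. By Taylor's formula and the inequalities of Minkowski and Hölder,
$$\Big(\sum_\alpha\frac{s^{2|\alpha|}B_\alpha^2}{\alpha!}\Big)^{1/2}\le C\,\mathbb E\big[|\delta|^2e^{bR^2}\big]\le CJ^p\big(\mathbb E[R^2e^{bR^2/(1-p)}]\big)^{1-p}\le CJ^p.\tag{5}$$
The last step uses Lemma A.1 and $F(Y)\overset d=X$.

Let $r_a$ be the $\gamma$-density of $aX+\sqrt{1-a^2}Z$. By Mehler's formula and Lemma A.1,
$$r_a-1=\sum_{|\alpha|\ge2}\frac{a^{|\alpha|}m_\alpha}{\alpha!}H_\alpha\quad\text{in }L^2(\gamma).$$
Put $N=\|r_s-1\|_{L^2(\gamma)}$ and $u=r_{cs/\bar c}$. Then $r=Pu$, where $P$ is the Ornstein–Uhlenbeck operator with correlation $\bar c/s$. The reverse local logarithmic Sobolev inequality (Bakry et al., 2014, Sec. 5.5) states that
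$$|\nabla Pu|^2/Pu\le C\big(P(u\log u)-Pu\log Pu\big),$$
where $C$ depends only on the correlation. The bracket is at most $P(u\log u-u+1)\le P((u-1)^2)$. Therefore
$$|\delta|^2r\le C\kappa^2P((u-1)^2),\qquad J\le C\kappa^2(c/\bar c)^4N^2\le CN^2.\tag{6}$$

**Step 3: the limiting gain.** Note that $\rho_2=2-c^2$, and that $\rho_k\to0$ uniformly on $[0,\bar c]$ as $k\to\infty$. If $c_\infty$ is none of the $c_k$, Eqs. (4) and (5) give $N\le CJ^p$. Then Eq. (6) gives $J\le CJ^{2p}$, which is impossible. So $c_\infty=c_n$ for some $n\ge3$.

By the same estimates, the part of $r_s-1$ outside degree $n$ has norm $O(J^p)=o(N)$. By Eq. (3), the part in degree $n$ is $O(\sqrt J)$, so $N\to0$. Along a subsequence, $(r_s-1)/N$ therefore converges in $L^2(\gamma)$ to a nonzero element of degree $n$. Write $\bar m_\alpha=\lim m_\alpha/N$. By Lemma A.1,
$$Q(\theta):=\sum_{|\alpha|=n}\frac{\bar m_\alpha\theta^\alpha}{\alpha!}=\lim\frac{\mathbb Ee^{\theta\cdot X-|\theta|^2/2}-1}{N}\le0.$$
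Since $Q\ne0$, the degree $n$ is even. After a fixed rotation, $Q(e_1)<0$, and so eventually $m_{ne_1}<0$.

**Step 4: the side of the branch.** The functions $(u-1)/N$ converge in $L^2(\gamma)$. Applying $P$ shows that $r\to1$ and $\delta/N\to\nabla G$ pointwise, where $G$ is a positive multiple of $\sum\bar m_\alpha H_\alpha/\alpha!$. We have
$$\frac{B_{ne_1}}{N^2}=\int\frac{r\,\delta_1^2}{N^2}\int_0^1(1-t)H_n''(y_1+t\delta_1)\,dt\,d\gamma.$$
Since $n$ is even, $H_n''$ is bounded below. By Eq. (6), the negative parts of the integrands are uniformly integrable. Fatou's lemma gives
$$\liminf\frac{B_{ne_1}}{N^2}\ge\frac{n(n-1)}2\int H_{n-2}(y_1)\,(\partial_1G)^2\,d\gamma.$$

Write $\partial_1G=\sum_{i<n}H_i(y_1)G_i(y_2,\dots,y_D)$. The $G_i$ have distinct pure Hermite degrees, so they are orthogonal, and $G_{n-1}$ is a nonzero constant. The last integral therefore equals $\sum_i\mathbb E_\gamma[H_{n-2}H_i^2]\,\mathbb E_\gamma G_i^2$. By the Hermite product formula, all terms are nonnegative and the term $i=n-1$ is positive.

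Thus eventually $B_{ne_1}>0>m_{ne_1}$, and Eq. (4) forces $\rho_n(c)>1$, that is, $c>c_n$. The argument applies to every subsequence, which completes the proof. ∎

### B.3. Proof of Lemma A.3

Let $\pi$ be the projection onto $[a_0,a_1]$. Apply Schauder's theorem to
$$(a,k)\mapsto\big(\pi(a+c_*-c(a,k)),\,T(a,k)\big).$$
At a fixed point, $c<c_*$ would force $a=a_1$, and $c>c_*$ would force $a=a_0$. Both cases are excluded. ∎

### B.4. Proof of Proposition A.4

We first solve the equation with an artificial cap on the tails. We then show that the cap is never reached.

Multiply $X$ and $Y$ by $\sqrt\varepsilon$, where $\varepsilon$ is small. For a symmetric finite measure $\mu$, put
$$\Xi(y)=\int\exp\Big[\frac1\varepsilon\Big(\frac{x^2}2-\frac{(x-cy)^2}{2\tau}\Big)\Big]\mu(dx),\qquad U=-\varepsilon\log\frac{\Xi}{\Xi(0)}.$$
The noisy density and the rescaled posterior mean are
$$q(y)=(2\pi\varepsilon\tau)^{-1/2}e^{-y^2/(2\varepsilon)}\,\Xi(y),\qquad F(y)=y-\kappa U'(y).$$
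For the measures used below, $F$ is strictly increasing on $\mathbb R$. Let $\nu=\frac{F'(0)}{q(0)}F_\#q$, which has density $1$ at the origin. If $\nu=\mu$, comparing masses gives $F_\#q=\mu$. Normalizing and undoing the scaling then gives a solution.

**Step 1: the profile and the cap.** In this step $c=c_n$. Given $g>0$, consider
$$V(x/c)=V(x)+\tfrac\kappa2V'(x)^2,\tag{7}$$
with $V=x^2/2+\sum_{j\ge n}v_jx^j$ and $v_n=g$. The equations for the coefficients are
$$c^{-j}(1-\rho_j(c))\,v_j=\frac\kappa2\sum_{i+k=j+2,\ i,k\ge n}ik\,v_iv_k.$$
They have a unique solution. It is even, has nonnegative coefficients, and satisfies $v_j\le C\sum v_iv_k$ for $j>n$. The series is thus majorized by the analytic solution $w=O(x^n)$ of $w=gx^n+Cw^2/x^2$. So it converges near zero, and Eq. (7) extends it to an entire function. On $\mathbb R$, we have $V''\ge1$ and $V\ge x^2/2+gx^n$.

Put $\theta=\sqrt{c_n}$ and fix $0<\eta<\min\{g,(1-\theta)^2/8\}$. For $B>1$, set $B_1=4B/c_n$ and $K=(V(B)-\eta)/B_1^2$. By Eq. (7) and $V'(x)/x\to\infty$, we can choose $B$ so large that
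$$\tau^2K>256,\qquad KB>V'(c_nB).\tag{8}$$
Define
$$\Psi(z)=\begin{cases}V(z)-\eta,&1\le z\le B,\\ \max\{V(B)-\eta,\ Kz^2\},&z\ge B.\end{cases}$$
Then $\Psi(z)\ge z^2/2$. The estimates in Steps 2 and 3 use only this lower bound, so their constants do not depend on $g$.

Let $\Omega_R=\{z\in\mathbb C:|\operatorname{Re}z|+|\operatorname{Im}z|<R\}$. We use two spaces.

- $\mathcal W$ consists of the even functions that are continuous on $\overline{\Omega}_1$, holomorphic inside, real on the real line and zero at $0$. It carries the supremum norm.
- $\mathcal T$ consists of the nonincreasing left-continuous functions $0\le\Theta\le e^{-\Psi}$ on $[1,\infty)$. By Helly's theorem, it is a compact convex subset of $L^1(dz+\delta_1)$.

To $(W,\Theta)\in\mathcal W\times\mathcal T$ we associate the symmetric measure $\mu$ with density $e^{-(x^2/2+W)/\varepsilon}$ on $(-1,1)$ and with $\mu[z,\infty)=\Theta(z)^{1/\varepsilon}$ for $z\ge1$.

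**Step 2: the map near the origin.** Restrict $c$ to a small compact interval around $c_n$ that contains no other $c_k$. Fix $1<R_1<R_2<R_3$ with $cR_3<1$ throughout this interval. Let $\|W\|$ and $\varepsilon$ be small.

For $y\in\Omega_{R_3}$, the function $S(x)=(x-cy)^2/(2\tau)+W(x)$ has a unique critical point near $cy$,
$$x_*=cy-\tau W'(x_*)=cy+O(\|W\|).$$
It depends holomorphically on $y$ and stays in a fixed compact subset of $\Omega_1$. On $\overline\Omega_1$,
$$S(x)-S(x_*)=(x-x_*)^2\Big(\frac1{2\tau}+O(\|W\|)\Big).$$
Deform $[-1,1]$ into the two segments joining $\pm1$ to $x_*$. Their angles with the real axis are uniformly less than $\pi/4$. Laplace's method therefore gives, uniformly,
$$\int_{-1}^1e^{-S/\varepsilon}dx=\sqrt{2\pi\varepsilon/S''(x_*)}\;e^{-S(x_*)/\varepsilon}(1+o(1)).$$

For real $|x|\ge1$ we have $\operatorname{Re}(x-cy)^2\ge(1-cR_3)^2x^2$. Since $\Psi\ge z^2/2$, these $x$ contribute $O(e^{-\alpha/\varepsilon})$ to $\Xi$, for a fixed $\alpha>0$. This is negligible because $S(x_*)=O(\|W\|)$. So $\Xi$ has no zero in $\Omega_{R_3}$, and there
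$$U=U_0+O(\varepsilon),\qquad U_0(y):=S(x_*)=W(cy)+O(\|W\|^2).$$
In particular, $q(0)$ and $F'(0)$ are bounded above and away from zero.

By Cauchy's estimates, $F$ is close to the identity on $\Omega_{R_2}$ and has a holomorphic inverse on $\Omega_{R_1}$. On $(-R_1,R_1)$, the density of $\nu$ is $e^{-(x^2/2+W^+)/\varepsilon}$, where
$$W^+(x)=\frac{y^2-x^2}2+U(y)+\varepsilon\log\frac{F'(y)}{F'(0)},\qquad y=F^{-1}(x).$$
Define $T_cW$ by the same formulas with $U=U_0$ and $\varepsilon=0$. It is continuous in $(W,c)$. Uniformly on $\Omega_{R_1}$,
$$W^+=T_cW+O(\varepsilon),\qquad T_cW=L_cW+O(\|W\|^2),\tag{9}$$
where $L_cW(x)=W(cx)+\kappa cxW'(cx)$.

Since $U_0'(y)=cW'(x_*)$, we have $y-\kappa U_0'(y)=x_*/c$. Substitution shows that $T_cW=W$ implies Eq. (7) for $x^2/2+W$ near zero.

**Step 3: a capped fixed point.** The operator $L=L_{c_n}$ is compact on $\mathcal W$ and multiplies the coefficient of $x^j$ by $\rho_j(c_n)$. Let $\mathcal W_0$ be the subspace on which the coefficient of $x^n$ vanishes. There $L-I$ is injective, hence invertible by the Fredholm alternative. So
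$$\mathcal A(w,\beta)=(L-I)w+\beta\rho_n'(c_n)x^n$$
is an isomorphism from $\mathcal W_0\times\mathbb R$ to $\mathcal W$.

Write $W=g(x^n+w)$ and $c=c_n+\beta$, with $\|w\|+|\beta|\le\zeta$. Set
$$E=\frac{W^+-W}g-\mathcal A(w,\beta)=\frac{W^+}g-L(x^n+w)-\beta\rho_n'(c_n)x^n.$$
By Eq. (9), $E$ is holomorphic on $\Omega_{R_1}$ and bounded there by $C(\zeta^2+g+\varepsilon/g)$. Choose $\zeta$, then $g$, then $\varepsilon_0$ so small that $\|\mathcal A^{-1}E\|\le\zeta$ for $\varepsilon\le\varepsilon_0$. Consider the map
$$(w,\beta,\Theta)\longmapsto\big(-\mathcal A^{-1}E,\ \min\{e^{-\Psi},\,\nu[\cdot,\infty)^\varepsilon\}\big).\tag{10}$$
Its range is relatively compact by Montel's theorem. It is continuous, jointly with $\varepsilon>0$, because the kernels defining $\Xi$ and $F$ are bounded and continuous in $x$, and $\nu$ has no atoms.

Schauder's theorem gives a fixed point. At any fixed point, $W^+=W$, and
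$$\mu=\nu\ \text{ on }(-1,1),\qquad\mu[z,\infty)=\min\{e^{-\Psi(z)/\varepsilon},\,\nu[z,\infty)\}\ \text{ for }z\ge1.\tag{11}$$

Now take any sequence of fixed points with $\varepsilon\to0$. The pairs $(W,c)$ are precompact, and every limit satisfies $T_cW=W$. For such a limit, write the quadratic term of $x^2/2+W$ as $ax^2/2$. Eq. (7) gives $a=a^2$, and $a$ is near $1$, so $a=1$. The lowest nonzero term of $W$, of degree $j$, then requires $\rho_j(c)=1$. Hence $j=n$ and $c=c_n$. By the uniqueness in Step 1,
$$c\to c_n,\qquad x^2/2+W\to V\ \text{ uniformly on }\overline\Omega_1.\tag{12}$$
The mass of $\mu$ is of order $\sqrt\varepsilon$, so we may assume it is at most $1$. Steps 4 and 5 show that the cap is eventually inactive along this sequence.

**Step 4: the cap on $[1,B_1]$.** Let $(P_t)$ be the statement that $-\varepsilon\log\mu[z,\infty)\to V(z)$ for $0\le z\le t$. By monotonicity, such convergence is uniform. The statement $(P_{1/2})$ follows from Eq. (12) and $V(1/2)<\Psi(1)$.

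Assume $(P_t)$ with $1/2\le t\le B$. Take $0<x<\theta t$ with $u:=V'(x)<KB$. We claim that
$$\mathcal M(u):=\int e^{uz/\varepsilon}\mu(dz)=\frac u\varepsilon\int_{\mathbb R}e^{uz/\varepsilon}\mu[z,\infty)\,dz\le e^{(ux-V(x)+o(1))/\varepsilon}.\tag{13}$$
Note that $ux-V(x)\ge0$, and split the integral as follows.

- The range $z\le0$ contributes at most $1$.
- On $[0,t]$, use $(P_t)$ and the convexity of $V$.
- On $[t,B]$, Eqs. (11) and (12) give $\mu[z,\infty)\le e^{-(V(z)-\eta-o(1))/\varepsilon}$. Here $V(z)$ exceeds the tangent at $x$ by at least $(z-x)^2/2>\eta$.
- On $[B,\infty)$, use $\Psi\ge Kz^2$ and $u<KB$.

Put $y(x)=c_n(x+\kappa V'(x))$, with $\kappa$ evaluated at $c_n$. For all real $y$ and $z$,
$$\frac{(y-cz)^2}{2\tau}\ge\frac{u(y-cz)}c-\frac{\kappa u^2}2.$$
Together with Eqs. (7) and (13), this bounds both $q(y(x))$ and $\int_{y(x)}^\infty q$ above by $e^{-(V(x/c_n)-o(1))/\varepsilon}$. Matching lower bounds follow from $(P_t)$, by restricting $\mu$ to $[x,x+d]$ and then letting $d\downarrow0$.

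The function $\Lambda(y)=\varepsilon\log q(y)+y^2/(2\tau)$ is convex, and $F=\kappa\Lambda'$. We have shown that $\Lambda$ converges to a smooth function on an open interval, so its derivative converges there too. Differentiating the limit gives $F(y(x))\to x/c_n$. Since $F$ is increasing, Eq. (8) now yields
$$-\varepsilon\log\nu[z,\infty)\to V(z)\qquad\text{for }0<z<t/\theta,\ z\le B.\tag{14}$$

By Eqs. (11) and (12), $(P_{t'})$ follows for every $t'<t/\theta$ with $t'\le B$. After finitely many repetitions, Eq. (14) holds uniformly on $[1,B]$. Since $\Psi$ is constant on $[B,B_1]$, eventually $\nu[z,\infty)<e^{-\Psi(z)/\varepsilon}$ throughout $[1,B_1]$.

**Step 5: the cap beyond $B_1$.** The cap implies $\int_{[B,\infty)}e^{Kz^2/(2\varepsilon)}d\mu\le1$ for small $\varepsilon$. Hence
$$\mathcal M(u)\le e^{uB/\varepsilon}+e^{u^2/(2K\varepsilon)}\qquad\text{for all }u\ge0.$$
The function $\Lambda$ is even, $\Lambda(0)=o(1)$, and $\Lambda(y)\le\varepsilon\log\mathcal M(cy/\tau)+o(1)$. By convexity, uniformly for $y\ge1$,
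$$F(y)\le\kappa\,\frac{\Lambda(2y)-\Lambda(0)}y\le\max\Big\{\frac{2B}c,\frac{2y}{\tau K}\Big\}+o(1).$$
For $z\ge B_1$, take $y=\tau Kz/4$, so that $F(y)<z$. Then
$$\nu[z,\infty)\le C\int_y^\infty q\le C\big(\mu[y/2,\infty)+e^{-y^2/(8\varepsilon)}\big)\le2Ce^{-\tau^2K^2z^2/(128\varepsilon)}.$$
By Eq. (8), this is eventually less than $e^{-Kz^2/\varepsilon}=e^{-\Psi(z)/\varepsilon}$, uniformly in $z\ge B_1$.

**Step 6: conclusion.** After decreasing $\varepsilon_0$, every fixed point with $\varepsilon\le\varepsilon_0$ has $\mu=\nu$ and gives a solution. The solution is non-Gaussian because $W$ has coefficient $g\ne0$ at $x^n$.

By Eq. (12), $W(\sqrt\varepsilon x)/\varepsilon\to0$ for each $x$. Also $|W(x)|\le x^2/4$ on $[-1,1]$, and the mass outside this interval is exponentially small. So the normalized solutions converge to $\gamma$ as $\varepsilon\to0$.

By Lemma A.1 and Proposition A.2, we may decrease $\varepsilon_0$ again so that all fixed points have $\beta>0$. By compactness, $\beta$ is bounded away from zero when $\varepsilon$ is. By Eq. (12), $\beta\to0$ as $\varepsilon\to0$. Lemma A.3, applied to the map (10) with parameter $\varepsilon$, shows that every sufficiently small $\beta>0$ occurs. The corresponding $\varepsilon$ tends to zero with $\beta$. ∎

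### B.5. Proof of Proposition A.5

Work at noise level $\sigma=1$. Let $a$ be large and put $d=a^{3/2}e^{-a^2/2}$. We look for data $x(0)=S(a+R)$, where $S$ is a uniform sign independent of $R$, and
$$R\ge-a,\qquad\mathbb ER=0,\qquad\mathbb ER^2\le d,\qquad\mathbb Ee^{4R_+^2}\le2.$$
The quantile functions of such $R$ form a compact convex set $\mathcal K_a\subset L^2(0,1)$. Write $Y=x(0)+Z$ and $h=h(\cdot,1)$. Define
$$c=\mathbb E|h(Y)|/a,\qquad R'=|h(Y)|/c-a.$$
We show that $R'\in\mathcal K_a$ for large $a$. The first two constraints hold by construction.

**Step 1: the variance.** Let $\phi$ be the standard normal density and put $\|k\|^2=\int_0^\infty k(y)^2/\phi(y-a)\,dy$. By Jensen's inequality, the density of $Y$ is at least $\phi(y-a)/4$. Since $h$ is odd and increasing, Bayes' formula gives
$$\big(\mathbb E(|h(Y)|-a)^2\big)^{1/2}\le C\,\mathbb E[A_1+A_2],$$
where
$$A_1=|R|\,\|\phi(\cdot-a-R)-\phi(\cdot-a)\|,\qquad A_2=(2a+R)\,\|\phi(\cdot+a+R)\|.$$
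The subtraction in $A_1$ uses $\mathbb ER=0$. Direct integration gives
$$A_1\le R^2e^{R^2/2},\qquad A_2\le C(2a+R)\,a^{-1/2}e^{a^2/4-(a+R)^2/2}.$$
It also gives $A_1+A_2\le Cae^{a^2/4}$ when $R<-a/2$.

The event $R<-a/2$ has probability at most $4d/a^2$, so it contributes at most $C\sqrt a\,e^{-a^2/4}$. On its complement:

- Splitting at $R=a/2$ bounds the contribution of $A_1$ by $de^{a^2/8}+Ce^{-3a^2/4}$.
- Splitting at $R=-1/a$ bounds the contribution of $A_2$ by $Ca^3de^{a^2/8}+C\sqrt a\,e^{-a^2/4}$.

Therefore
$$\mathbb E(|h(Y)|-a)^2\le Cae^{-a^2/2}=o(d).$$
It follows that $a|c-1|\to0$ and $\mathbb ER'^2=\operatorname{Var}(|h(Y)|)/c^2\le d$, uniformly on $\mathcal K_a$.

**Step 2: the upper tail.** Let $\psi(z)=\log\mathbb Ee^{zR-R^2/2}$. Conditioning on $S=1$ gives $h(y)\le a+\psi'(y-a)$. For $z\ge0$,
$$-d/2\le\psi(z)\le\log2+z^2/16.$$
Convexity gives $\psi'(z)\le(\psi(2z)-\psi(z))/z$ for $z\ge1$, and hence $\psi'(z)\le z_+/4+2$ for all $z$. Thus
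$$R'_+\le\frac{R_++|Z|}{4c}+3.$$
For large $a$, this implies $4.4\,(R'_+)^2\le1.2\,R_+^2+0.4\,Z^2+C$. So $e^{4(R'_+)^2}$ is bounded in $L^{1.1}$. It tends to $1$ in probability by Step 1, so its mean is eventually at most $2$. Hence $R'\in\mathcal K_a$ for all $a\ge a_0$, for some $a_0$.

**Step 3: the fixed points.** Weak convergence of the data gives pointwise convergence of $h$ and $L^1$ convergence of the density of $Y$. Together with the tail bound in Step 2, this shows that $(c,R')$ depends continuously on $(a,R)$.

The sets $\mathcal K_a$ vary continuously in Hausdorff distance, because multiplying by a factor slightly below $1$ maps $\mathcal K_a$ into $\mathcal K_{a'}$ for all $a'$ near $a$. The nearest-point projections onto them are therefore jointly continuous. Composing with these projections extends $R\mapsto R'$ and $c$ to all of $L^2(0,1)$ without adding fixed points.

At a fixed point, $|h(Y)|/c\overset d=|x(0)|$. By symmetry the data are self-similar with gain $c$, so $c<1$. They are non-Gaussian because $|x(0)|$ has mean $a$ and variance at most $d$.

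By compactness, the gains of fixed points stay away from $1$ while $a$ is bounded. By Step 1, they tend to $1$ as $a\to\infty$. Lemma A.3 shows that every gain sufficiently close to $1$ occurs, with $a\to\infty$ as $c\to1$. Finally, $x(0)/a-S=SR/a\to0$ in $L^2$, which gives the stated limit. ∎
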